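\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathbb W}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\dpr}{d_{\mathrm{Pr}}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Testing the Solvability of Estimated Linear Systems\\ Whose Rank Is Almost the Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
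\maketitle

\begin{abstract}
We give a bootstrap test of whether a system of linear inequalities with estimated coefficients has a solution. The test uses the full sample and is computed by linear programming. It controls size uniformly, with no condition number or rank stability requirement, in a regime where the number of estimated rows may be exponential in a power of the sample size $N$ and their rank may be of order $N$ divided by logarithmic factors. The bootstrap is consistent when the solution is sufficiently well identified. The rank condition is sharp up to the logarithmic factors: at rank proportional to $N$, the null rejection probability can tend to one. These results extend the main theorem of Goff and Mbakop, which requires a bounded number of estimated coefficients and a bounded condition number.
\end{abstract}

\section{Introduction}

Specification tests and confidence sets in partially identified models often reduce to deciding whether a set of estimated linear restrictions is compatible. Given a sample of size $N$ from a distribution $Q$, the null hypothesis is
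\begin{equation}\label{eq:H0}
H_0:\quad b(Q)\le A(Q)\eta\quad\text{for some }\eta\in\R^d,
\end{equation}
where $A(Q)\in\R^{p\times d}$ and $b(Q)\in\R^p$ may both have unknown entries.

\citet{GM}, henceforth GM, test \eqref{eq:H0} with the value of a linear program (LP) and a bootstrap critical value. Their main result (Theorem 4.19) shows that the test has uniform asymptotic level $\alpha$, and that the bootstrap is consistent at each fixed $Q$ with a unique solution. Two assumptions limit its scope. The number of estimated coefficients must stay bounded as $N$ grows. In addition, a condition number of $A(Q)$ must be uniformly bounded, which excludes nearly collinear rows.

We remove both restrictions. We keep the statistic of GM and change one ingredient of the critical value. Suppose, for illustration, that the coefficients are means of bounded variables and that the residuals at some solution are bounded. Let $p^u$ be the number of rows with an estimated entry, and let $r\ge1$ bound the rank of the corresponding rows of $A(Q)$. One may always take $r=\min\{d,p^u\}$. Our test is uniformly valid as soon as
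\begin{equation}\label{eq:rate}
r\,\log^4(p^udN)=o(N).
\end{equation}
The number of known rows is unrestricted, and nothing is assumed about the conditioning of $A(Q)$. The consistency statement of GM also extends to this regime, under a quantitative form of uniqueness. Finally, \eqref{eq:rate} cannot be relaxed to $r\le cN$ for any $c>0$, even when $A$ is known.

The main difficulty is to obtain the first power of $r$ in \eqref{eq:rate}. The statistic is controlled by a supremum of linear forms whose coefficient vectors have at most $r+2$ nonzero entries. A net for these vectors has log-cardinality of order $r\log(p^uN)$. The coupling of \citet{CCK}, applied to such a net, requires $r^4\log^4(p^uN)=o(N)$. Sharper approximations for general maxima have appeared recently \citep{LM,CCKK}. We use instead a feature of the LP: the coefficient vectors lie in an $\ell_1$ ball. Maurey's sampling argument \citep{Pisier} then arranges them in a tree whose edges become short as the number of branches grows. We smooth the maximum with a different temperature at each depth of the tree, and apply Lindeberg's method. The use of a single smooth maximum in Lindeberg's method goes back to \citet{Chatterjee}. Exponential weights along a chaining tree appear in the work of \citet{CBL} on sequential prediction, and the recursion resembles the one in the Parisi formula for spin glasses.

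Several papers relax one of the two restrictions. For known $A$, \citet{FSST} leave $d$ unrestricted but require fewer rows than observations. \citet{BBC} allow many moment inequalities. Their bootstrap critical values, like those of \citet{Loh}, rest on a minorant condition, which plays the part of a condition number. For estimated $A$, \citet{CSS} work in bounded dimension under a rank stability condition. \citet{BM} dispense with the condition number when known constraints bound $\eta$. Their procedure assumes a uniform central limit theorem for the coefficient vector and solves a nonconvex quadratic program for every bootstrap draw. They ask for a tractable alternative, and Corollary \ref{cor:fixed} and Proposition \ref{prop:power} supply one.

The closest work in growing dimension is \citet{Bai}. They split the sample, select one direction with the first part, and test that direction with the second. They report that the full-sample tests of GM and \citet{CSS} tend to be more powerful in their simulations, and point out that neither is known to be valid when the number of estimated coefficients grows. We prove validity in that regime for the full-sample LP statistic, with a critical value that accounts for all directions at once. Their conditions are of a different kind, and we do not claim that ours are weaker.

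Section \ref{sec:ex} gives examples, and Section \ref{sec:test} defines the test. Section \ref{sec:main} contains the results, which Section \ref{sec:app} applies to the examples. The proofs are in the appendix.

\subsection{Notation}

Let $U\subseteq[p]=\{1,\dots,p\}$ be the nonempty set of rows of $[A\ b]$ that contain an estimated entry, so that $p^u=|U|$. The other rows are \emph{known}, and we assume that they have a common solution. Let $J\subseteq[d]$ contain every column of $A$ that has an estimated entry. We write $A_U$ for the rows of $A$ in $U$, and $\eta_J$ for the coordinates of $\eta$ in $J$.

The rows are scaled by weights $\omega=\omega(Q)\in\R^p_+$, with estimator $\hat\omega$. Both are positive on $U$ and zero elsewhere. For a vector or matrix $Y$ whose rows outside $U$ vanish, put
\[
|Y|_\omega=\max_{i\in U,\,j}|Y_{ij}|/\omega_i .
\]
The dimensions and the family $\cQ_0$ of null distributions may depend on $N$. The data are $\W$, and $P^*$ is probability conditional on $\W$. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the bootstrap draw, and are uniform over the family under consideration. We write $\cL(\cdot)$ for a law, $\dpr$ for the Prohorov distance, and $\|Y\|_{\psi_j}=\inf\{c>0: E\exp(|Y|^j/c^j)\le2\}$ for $j=1,2$.

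\section{Motivating examples}\label{sec:ex}

In each example the size of the system naturally grows with $N$. Equalities are written as pairs of inequalities.

\subsection{Known coefficient matrix}

\begin{example}\label{ex:mix}
A model states that the law of $Y$ is a mixture of $d$ known laws $P_1,\dots,P_d$. For functions $g_1,\dots,g_m$ with values in $[-1,1]$, it implies that
\[
Eg_i(Y)=\sum_{j}\eta_j\int g_i\,dP_j,\qquad i\in[m],
\]
for some probability vector $\eta$. When $Y$ has many components, a rich family of functions has $m\gg N$.
\end{example}

\subsection{Estimated coefficient matrix}

\begin{example}\label{ex:iv}
An outcome $X^\top\eta+e$, with $E[e\mid Z]=0$, is only known to lie in an observed interval $[Y_L,Y_U]$. Instruments $g_i(Z)\in[0,1]$ give
\[
E[g_i(Z)Y_L]\le E[g_i(Z)X]^\top\eta\le E[g_i(Z)Y_U],\qquad i\in[m].
\]
Weak or similar instruments make these rows nearly collinear.
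\end{example}

\begin{example}\label{ex:synth}
A vector $\bar b$ lists $m$ mean outcomes of a target population, and the columns of $\bar A$ list the same means for $d$ donor populations. The hypothesis is that $\bar b=\bar A\eta$ for weights that sum to one, with or without the constraint $\eta\ge0$. See Example 2.4 of \citet{Bai}.
\end{example}

\section{Testing procedure}\label{sec:test}

Let $\hat A$ and $\hat b$ be estimators, with roots $\zeta_A=\sqrt N(\hat A-A)$ and $\zeta_b=\sqrt N(\hat b-b)$. Let $(\zeta_A^*,\zeta_b^*)$ be a bootstrap version of these roots. All four arrays vanish at known entries. The statistic of GM, in its dual and primal forms, is
\begin{equation}\label{eq:T}
\begin{aligned}
\hat T_N&=\max\{\hat b^\top\lambda:\lambda\ge0,\ \hat A^\top\lambda=0,\ \hat\omega^\top\lambda\le1\}\\
&=\min\{t\ge0:\hat b-\hat A\eta\le t\hat\omega\text{ for some }\eta\}.
\end{aligned}
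\end{equation}
Choose tuning parameters $\kappa_N\ge1$ and $\tau_N\in(0,1]$, and put $t_N=\kappa_N/\sqrt N$. The nearly optimal primal and dual solutions form the nonempty polyhedra
\begin{align*}
\hat C&=\{\eta:\hat b-\hat A\eta\le(\hat T_N+t_N)\hat\omega\},\\
\hat\Delta&=\{\lambda\ge0:\ \hat\omega^\top\lambda\le1,\ \hat b^\top\lambda\ge\hat T_N-t_N,\ |(\hat A^\top\lambda)_j|\le t_N1\{j\in J\}\text{ for all }j\}.
\end{align*}
GM evaluate the bootstrap residual $\zeta_b^*-\zeta_A^*\eta$ at the point of $\hat C$ with the smallest norm. We maximize each of its rows separately over $\hat C$:
\begin{equation}\label{eq:v}
\bar\zeta_i^*=\sup_{\eta\in\hat C}(\zeta_b^*-\zeta_A^*\eta)_i,\qquad
v^*=\sup_{\lambda\in\hat\Delta}\sum_{i\in U}\lambda_i\bar\zeta_i^*,
\end{equation}
with $0\cdot\infty=0$. Let $\hat H_N=\cL(v^*\mid\W)$, and let $\hat c_N(1-\alpha)$ be its $(1-\alpha)$-quantile, which may be infinite. The test rejects if and only if
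\begin{equation}\label{eq:test}
\sqrt N\hat T_N>\min\{\hat c_N(1-\alpha)+\tau_N,\ \kappa_N\}.
\end{equation}

\begin{remark}
Maximizing over a confidence set for a nuisance parameter is the device of \citet{BB}. A joint maximum over $(\eta,\lambda)$ would be a bilinear program. Taking it row by row leaves one LP for each estimated row and one for $v^*$. When $A$ is known and $J=\emptyset$, we have $\bar\zeta^*=\zeta_b^*$, and $\hat c_N$ is exactly the critical value that GM propose for that case.
\end{remark}

\begin{remark}
The offset $\tau_N$ is a uniformity factor in the sense of \citet{AS}. GM observe that a fixed offset can replace their lower bound on variances (Assumption 4.18). We use it for the same purpose, and let it vanish. If $J=[d]$, then $v^*$ is at least as large as the bootstrap variable of GM computed with the same $\kappa_N$. Hence the offset can be dropped on any family covered by their theorem.
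\end{remark}

\section{Uniform asymptotic validity}\label{sec:main}

We first state the theorem for general estimators, and then verify its assumptions in bounded and in growing dimension. For each $Q\in\cQ_0$, fix a solution $\eta_Q$ of \eqref{eq:H0}. It need not be unique or estimable. Define
\[
z=\zeta_b-\zeta_A\eta_Q,\qquad z^*=\zeta_b^*-\zeta_A^*\eta_Q,\qquad
\delta_N=\max_{i\in U}|\hat\omega_i/\omega_i-1|,
\]
and let $M_N$ be the largest $|\cdot|_\omega$ norm among $\zeta_A,\zeta_b,z,\zeta_A^*,\zeta_b^*,z^*$. The first assumption asks that the tuning parameters dominate the estimation errors.

\begin{assumption}\label{ass:tune}
$M_N=o_P(\kappa_N)$ and $\delta_N(1+M_N)=o_P(\tau_N)$.
\end{assumption}

The second assumption concerns the bootstrap. By \emph{standard weights} we mean a vector $(w_1,\dots,w_N)$, independent of the data, of one of two kinds. Gaussian weights are i.i.d.\ standard normal variables minus their average. Efron's weights are the multinomial resampling counts minus one.

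\begin{assumption}\label{ass:boot}
One of the following holds.
\begin{enumerate}
\item[(a)] $\dpr(\cL(z),\cL(z^*\mid\W))=o_P(\tau_N)$, where the distance is computed in the norm $|\cdot|_\omega$.
\item[(b)] There are standard weights and i.i.d.\ centered vectors $X_1,\dots,X_N$, which are functions of $\W$ and $Q$, such that $|X_n|_\omega\le B_N$ and
\[
\Big|z-\frac1{\sqrt N}\sum_nX_n\Big|_\omega+\Big|z^*-\frac1{\sqrt N}\sum_nw_nX_n\Big|_\omega=o_P(\tau_N).
\]
Moreover, $\operatorname{rank}A_U(Q)\le r_N$ on $\cQ_0$, and the constants $B_N,r_N\ge1$ satisfy
\[
B_N^6\,r_N\log^4(2p^uN)=o(N\tau_N^6).
\]
\end{enumerate}
\end{assumption}

Part (b) requires only asymptotic linearity. It assumes no distributional approximation for the vector $z$.

These two assumptions suffice for size control. The next quantities are used only for consistency of the bootstrap. Let
\[
\cD=\{\lambda\ge0:A^\top\lambda=0,\ \omega^\top\lambda\le1\},\qquad
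\Delta_0=\{\lambda\in\cD:b^\top\lambda=0\}.
\]

\begin{definition}\label{def:chi}
For $Q\in\cQ_0$, let $\mu(Q)$ be the smallest $\mu\ge0$ such that
\[
t\ge0\ \text{ and }\ b-A\eta\le t\omega\quad\Longrightarrow\quad\|(\eta-\eta_Q)_J\|_1\le\mu t,
\]
with $\mu(Q)=\infty$ if there is none. Let $g(Q)$ be the minimum of $-b^\top\lambda$ over the vertices of $\cD$ outside $\Delta_0$, with $g(Q)=\infty$ if there are none. Put
\[
\chi(Q)=\mu(Q)+\frac{1+\|(\eta_Q)_J\|_1}{g(Q)}.
\]
\end{definition}

Under the null, $b^\top\lambda\le0$ on $\cD$, so $g(Q)>0$. By the error bound of \citet{Hoffman}, the distance from $\eta$ to the solution set is at most a constant times $\|(b-A\eta)_+\|$. Thus $\chi(Q)$ is finite exactly when all solutions have the same coordinates in $J$. This covers systems with a unique solution, and all systems with known $A$.

Our main theorem is the following.

\begin{theorem}\label{thm:main}
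Let Assumptions \ref{ass:tune} and \ref{ass:boot} hold.
\begin{enumerate}
\item[(i)] For every $\alpha\in(0,1)$,
\[
\limsup_{N\to\infty}\sup_{Q\in\cQ_0}Q\Big(\sqrt N\hat T_N>\min\{\hat c_N(1-\alpha)+\tau_N,\kappa_N\}\Big)\le\alpha .
\]
\item[(ii)] Let $\cQ_1\subseteq\cQ_0$ be a family on which $\chi(Q)<\infty$ and $\chi(Q)t_NM_N=o_P(1)$. Then, uniformly over $\cQ_1$,
\[
\dpr\big(\cL(\sqrt N\hat T_N),\hat H_N\big)=o_P(1).
\]
\end{enumerate}
\end{theorem}

\subsection{Bounded dimension}

GM take $\omega_i$ to be the largest asymptotic standard deviation in row $i$. Their Assumptions 4.12--4.15 and 4.17(ii) require the following, uniformly in $Q$. The dimensions $d$ and $p^u$ are bounded. The roots, and conditionally their bootstrap versions, approach the same centered Gaussian law in Prohorov distance. The standard deviations of the estimated entries are bounded away from zero and infinity, and are consistently estimated. Finally, $\|\eta_Q\|$ is bounded.

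\begin{corollary}\label{cor:fixed}
Assume these conditions, and let $\kappa_N\to\infty$ with $\kappa_N=o(\sqrt N)$. Then the conclusion of Theorem \ref{thm:main}(i) holds if $\tau_N$ is constant or tends to zero sufficiently slowly. The conclusion of part (ii) holds at every fixed system with $\chi(Q)<\infty$. If, at such a system, $\lambda^\top z$ has positive asymptotic variance for some $\lambda\in\Delta_0$, and if $\alpha<1/2$ and $\tau_N\to0$, then the rejection probability tends to $\alpha$.
\end{corollary}

Both conclusions of GM's theorem are therefore available without their bound on the condition number, Assumption 4.17(i).

\begin{remark}\label{rem:need}
The critical value has to be changed for this to be true. Take $d=1$ and two equalities $b_i=a_i\eta$, with independent standard normal roots and unit weights. Let $a_1=\sqrt{\kappa_N/N}$, $b_1=La_1$ and $a_2=b_2=0$, so that $\eta_Q=L$. With probability tending to one, $0\in\hat C$. The critical value of GM is then at most the $(1-\alpha)$-quantile of the maximum of two absolute standard normal variables. The first equality forces the minimizer in \eqref{eq:T} to converge to $L$, so $\sqrt N\hat T_N$ converges in law to $|\mathcal N(0,1+L^2)|$. For large $L$, their rejection probability is close to one.
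\end{remark}

\subsection{Growing dimension}

Let $W_1,\dots,W_N$ be i.i.d.\ copies of a random matrix $W=[W_A\ W_b]$ with mean $[A\ b]$, whose known entries are constant. Let $[\hat A\ \hat b]$ be the sample mean, and let $[\zeta_A^*\ \zeta_b^*]=N^{-1/2}\sum_nw_nW_n$ with standard weights. The row weights may be known, so that $\hat\omega=\omega$. Alternatively, $\omega_i$ is the largest standard deviation in row $i$ of $W$, and $\hat\omega_i$ is its sample analogue (set to one if that is zero and $i\in U$).

Let $\tilde W$ consist of the rows $i\in U$ of $[W_A\ \ W_b\ \ W_b-W_A\eta_Q]$, centered and divided by $\omega_i$. Put
\[
\ell_N=\log\big(p^u(|J|+2)N\big).
\]

\begin{corollary}\label{cor:high}
Let $B\ge1$ be a constant. Suppose that on $\cQ_0$ either all entries of $\tilde W$ are bounded by $B$ in absolute value, in which case set $\gamma=4$, or all have $\psi_1$ norm at most $B$, in which case set $\gamma=10$. Let $r_N\ge1$ bound the rank of $A_U(Q)$ on $\cQ_0$. If
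\begin{equation}\label{eq:high}
\kappa_N/\sqrt{\ell_N}\to\infty\qquad\text{and}\qquad r_N\ell_N^\gamma=o(N\tau_N^6),
\end{equation}
then the conclusion of Theorem \ref{thm:main}(i) holds. The conclusion of part (ii) holds uniformly over any subfamily on which $\sup_Q\chi(Q)\,\kappa_N\sqrt{\ell_N/N}\to0$.
\end{corollary}

Whenever $r_N\ell_N^\gamma=o(N)$, the choices $\kappa_N=\ell_N$ and $\tau_N=(r_N\ell_N^\gamma/N)^{1/7}\to0$ satisfy \eqref{eq:high}. This gives \eqref{eq:rate}.

\begin{remark}\label{rem:homog}
The solution enters the size guarantee only through the last column of $\tilde W$. The condition on that column follows from the condition on the others when $\|(\eta_Q)_J\|_1$ is bounded. If the known rows imply $\eta_J\ge0$, this bound can always be arranged by homogenizing, as in \citet{Bai}. One applies the test to
\[
x_0b\le Ax,\qquad x_0\ge0,\qquad x_J\ge0,\qquad x_0+\textstyle\sum_{j\in J}x_j=1 .
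\]
This system has the same estimated entries, and the rank of its estimated rows is larger by at most one. It is solved by $(x,x_0)=(\eta_Q,1)/(1+\|(\eta_Q)_J\|_1)$.

If the signs are free and $|J|$ is bounded, impose instead $x_0b\le Ax$, $0\le x_0\le1$ and $\|x_J\|_\infty\le1$, together with one of the $2|J|+1$ normalizations $x_0=1$ or $x_j=\pm1$, $j\in J$. Under the null one of these systems is solvable, so rejecting when all of them are rejected controls size. In both cases no bound on $\eta_Q$ is needed.
\end{remark}

\subsection{Sharpness of the rank condition, and power}

The next result shows that the power of $r_N$ in \eqref{eq:high} is the right one for this bootstrap.

\begin{proposition}\label{prop:sharp}
Fix an integer $L\ge1$ and either kind of standard weights. There are $\tau_0>0$ and, for $N=Lm$ with $m$ a power of two, null distributions $Q_N$ with the following properties. The matrix $A$ is known, $J=\emptyset$, $b=0$, and
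\[
\operatorname{rank}A_U\le p^u=2N/L,\qquad d=2N/L+1 .
\]
The random entries of $W$ take the values $\pm1$, and $\omega_i=1$ on $U$. For every $\alpha\in(0,1)$ and every sequence $\kappa_N$,
\[
Q_N\big(\sqrt N\hat T_N>\hat c_N(1-\alpha)+\tau_0\big)\to1 .
\]
\end{proposition}

The proposition applies equally to the test of GM for known $A$. It concerns these bootstrap tests and is not a lower bound for all tests. \citet{CK} find a failure of the multiplier bootstrap at rank proportional to $N$ in a different problem, that of intersections of projected balls.

When $\chi(Q)$ is large, the test can be conservative, and more so than that of GM. It nevertheless has power under weak conditions. Let
\[
T(Q)=\min\{t\ge0:b-A\eta\le t\omega\text{ for some }\eta\}.
\]

\begin{proposition}\label{prop:power}
Along a sequence $Q_N$, suppose that $\delta_N=o_P(1)$ and that $\zeta_A,\zeta_b,\zeta_A^*,\zeta_b^*$ are $O_P(m_N)$ in the norm $|\cdot|_\omega$, where $m_N\ge1$. The rejection probability tends to one in each of the following cases.
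\begin{enumerate}
\item[(i)] The known rows imply $\|\eta_J\|_1\le R$ for a constant $R$, and $\sqrt N\,T(Q_N)/m_N\to\infty$.
\item[(ii)] $m_N=o(\kappa_N)$, and no $\eta$ satisfies $b-A\eta\le2t_N(1+\|\eta_J\|_1)\omega$.
\end{enumerate}
\end{proposition}

One may take $m_N=1$ under the sampling conditions of Corollary \ref{cor:fixed}, and $m_N=\sqrt{\ell_N}$ under those of Corollary \ref{cor:high}. In case (i), the detection rates are therefore $N^{-1/2}$ and $\sqrt{\ell_N/N}$, whatever the rank and the conditioning.

\section{Applications}\label{sec:app}

We return to Section \ref{sec:ex}, with unit row weights and the tuning parameters given after Corollary \ref{cor:high}.

In Example \ref{ex:mix}, $J=\emptyset$. The test is valid over all mixtures of the given laws if $\min\{d,m\}\log^4(mN)=o(N)$. For instance, one may have $d=N^{0.9}$ components and $m=\exp(N^{0.02})$ functions.

In Example \ref{ex:iv}, suppose that $Y_L$, $Y_U$, the coordinates of $X$, and $X^\top\eta_Q$ are uniformly bounded. The test is valid if $d\log^4(mdN)=o(N)$, however weak or collinear the instruments are.

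In Example \ref{ex:synth}, suppose that $[\bar A\ \bar b]$ is the mean of i.i.d.\ matrices with uniformly bounded entries. With $\eta\ge0$, the test is valid over the whole null if $\min\{d,m\}\log^4(mdN)=o(N)$. Without sign constraints, the same holds when $\|\eta_Q\|_1$ is bounded. In that case all rows are equalities, so $g(Q)=\infty$. Suppose also that $\|\bar Ah\|_2\ge c\sqrt m\|h\|_2$ for all $h$, as for an orthogonal design with entries $\pm c$. Then
\[
\|\bar Ah\|_\infty\ge c\|h\|_1/\sqrt d,\qquad\text{so}\qquad\chi(Q)\le\sqrt d/c .
\]
The bootstrap is then consistent under the same growth condition, with every entry of $\bar A$ estimated.

\section{Conclusion}

For bootstrap tests of solvability, the relevant dimension is the rank of the estimated rows. It may be as large as the sample size up to logarithmic factors, and it may not be proportional to the sample size. Conditioning can be ignored once the bootstrap residual is maximized row by row. We have not determined the optimal power of the logarithm in \eqref{eq:rate}, and we have not studied the choice of tuning parameters in finite samples.

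\appendix
\section{Proofs of Theorem \ref{thm:main}, its corollaries, and the propositions}

For $Q\in\cQ_0$, $t\ge0$, and $y\in\R^p$ vanishing outside $U$, define
\begin{equation}\label{eq:Deltat}
\begin{aligned}
\Delta(t)&=\{\lambda\ge0:\ \omega^\top\lambda\le1,\ b^\top\lambda\ge-t,\ |(A^\top\lambda)_j|\le t1\{j\in J\}\text{ for all }j\},\\
f_t(y)&=\sup_{\lambda\in\Delta(t)}\lambda^\top y .
\end{aligned}
\end{equation}
These objects are not random, and $\Delta(0)=\Delta_0$. The function $f_t$ is positively homogeneous, $1$-Lipschitz for $|\cdot|_\omega$, and nondecreasing in $t$. It satisfies $0\le f_t(y)\le|y|_\omega$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $f=f_{t_N/4}$, $\delta=\delta_N$, $M=M_N$ and $\hat c=\hat c_N(1-\alpha)$. By Assumption \ref{ass:tune}, the event
\[
E_N=\{\delta\le1/2,\ \max(|\zeta_A|_\omega,|\zeta_b|_\omega,|z|_\omega)\le\kappa_N/4\}
\]
has probability tending to one uniformly.

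\medskip\noindent\underline{Step 1: deterministic bounds.}
Work on $E_N$. We have
\[
\hat b-\hat A\eta_Q\le z/\sqrt N\le(t_N/4)\omega\le(t_N/2)\hat\omega,
\]
and therefore
\begin{equation}\label{eq:A1}
\sqrt N\hat T_N\le\kappa_N/2,\qquad\eta_Q\in\hat C .
\end{equation}
If $\lambda\ge0$ and $\omega^\top\lambda\le1$, then
\[
|(\hat b-b)^\top\lambda|\le t_N/4,\qquad|((\hat A-A)^\top\lambda)_j|\le(t_N/4)1\{j\in J\}.
\]
Since $(1-\delta)\omega\le\hat\omega\le(1+\delta)\omega$ and $0\le\hat T_N\le t_N/2$, it follows that
\begin{equation}\label{eq:A2}
(1+\delta)^{-1}\Delta(t_N/4)\subseteq\hat\Delta,\qquad(1-\delta)\hat\Delta\subseteq\Delta(2t_N).
\end{equation}
Let $\hat\lambda$ attain the maximum in \eqref{eq:T}, and put $\lambda=(1-\delta)\hat\lambda$. Since $\hat A^\top\lambda=0$ and $\hat b^\top\lambda\ge0$, the same bounds give $\lambda\in\Delta(t_N/4)$. Hence
\[
(1-\delta)\sqrt N\hat T_N=\sqrt N\lambda^\top(\hat b-\hat A\eta_Q)\le\lambda^\top z\le f(z).
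\]
By \eqref{eq:A1}, $\bar\zeta^*\ge z^*$. The first inclusion in \eqref{eq:A2} then gives $v^*\ge f(z^*)/(1+\delta)$. We conclude that
\begin{equation}\label{eq:A3}
\sqrt N\hat T_N\le f(z)+2\delta M,\qquad v^*\ge f(z^*)-\delta M .
\end{equation}

\medskip\noindent\underline{Step 2: the law of the bound.}
We claim that
\begin{equation}\label{eq:A4}
\dpr\big(\cL(f(z)/\tau_N),\cL(f(z^*)/\tau_N\mid\W)\big)=o_P(1).
\end{equation}
Under Assumption \ref{ass:boot}(a), this holds because $f/\tau_N$ is Lipschitz with constant $1/\tau_N\ge1$.

Under Assumption \ref{ass:boot}(b), the Lipschitz property allows us to replace $z$ and $z^*$ by the two sums in that assumption. For $z^*$, we use Markov's inequality to pass from joint to conditional probabilities. By Lemma \ref{lem:sparse}, Proposition \ref{prop:clt} applies to the vectors $(X_{ni}/(B_N\omega_i))_{i\in U}$, with $q=p^u$, $s=r_N+2$ and $\theta=\tau_N/B_N$. The growth condition says that $\rho/\theta\to0$ there. This proves \eqref{eq:A4}.

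\medskip\noindent\underline{Step 3: proof of (i).}
Fix $0<\varepsilon<(1-\alpha)/3$. Let $\Gamma$ be the distribution function of $f(z)$, and let $q_N$ be its $(1-\alpha-2\varepsilon)$-quantile. By \eqref{eq:A3}, \eqref{eq:A4} and Assumption \ref{ass:tune}, with probability tending to one uniformly, $E_N$ occurs and
\begin{gather*}
\sqrt N\hat T_N\le f(z)+\varepsilon\tau_N,\qquad P^*(f(z^*)>v^*+\varepsilon\tau_N)\le\varepsilon,\\
P^*(f(z^*)\le x)\le\Gamma(x+\varepsilon\tau_N)+\varepsilon\quad\text{for all }x .
\end{gather*}
Suppose that the test rejects on this event. By \eqref{eq:A1}, $\hat c$ is finite and $\sqrt N\hat T_N>\hat c+\tau_N$. Moreover,
\[
1-\alpha\le P^*(v^*\le\hat c)\le\Gamma(\hat c+2\varepsilon\tau_N)+2\varepsilon,
\]
so $\hat c+2\varepsilon\tau_N\ge q_N$. Thus $f(z)>q_N+(1-3\varepsilon)\tau_N\ge q_N$. This has probability at most $\alpha+2\varepsilon$. Letting $\varepsilon\downarrow0$ proves (i).

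\medskip\noindent\underline{Step 4: proof of (ii).}
Write $\mu=\mu(Q)$ and $\chi=\chi(Q)$. Since $\kappa_N\ge1$, we may work on the intersection of $E_N$ with $\{\mu|\zeta_A|_\omega\le\sqrt N/2\}$. Let $\eta\in\hat C$ and $u=\|(\eta-\eta_Q)_J\|_1$. Then
\[
b-A\eta=\hat b-\hat A\eta-\frac{z-\zeta_A(\eta-\eta_Q)}{\sqrt N}
\le\Big(\frac94t_N+\frac14t_N+\frac{|\zeta_A|_\omega u}{\sqrt N}\Big)\omega .
\]
Definition \ref{def:chi} gives $u\le\frac52\mu t_N+u/2$. Hence
\begin{equation}\label{eq:A5}
\|(\eta-\eta_Q)_J\|_1\le5\mu t_N\qquad\text{for all }\eta\in\hat C .
\end{equation}
Let $\hat\eta\in\hat C$ attain the minimum in \eqref{eq:T}. For $\lambda\in\Delta_0$,
\[
(1+\delta)\sqrt N\hat T_N\ge\sqrt N\lambda^\top(\hat b-\hat A\hat\eta)
=\lambda^\top\big(z-\zeta_A(\hat\eta-\eta_Q)\big)\ge\lambda^\top z-5\mu t_NM .
\]
So $(1+\delta)\sqrt N\hat T_N\ge f_0(z)-5\chi t_NM$. Next, \eqref{eq:A5} gives $\bar\zeta^*\le z^*+5\mu t_NM\omega$. By the second inclusion in \eqref{eq:A2} and Lemma \ref{lem:relax},
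\[
(1-\delta)v^*\le f_{2t_N}(z^*)+5\mu t_NM\le f_0(z^*)+9\chi t_NM .
\]
The same lemma gives $0\le f(y)-f_0(y)\le\chi t_N|y|_\omega/2$. Together with \eqref{eq:A3}, these bounds yield, for an absolute constant $C$,
\begin{equation}\label{eq:A6}
|\sqrt N\hat T_N-f(z)|+|v^*-f(z^*)|\le C(\delta+\chi t_N)M=o_P(1),
\end{equation}
and the same with $f_0$ in place of $f$. Since $\tau_N\le1$, \eqref{eq:A4} remains true without the division by $\tau_N$. Combining it with \eqref{eq:A6} proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
The conditions give $M_N=O_P(1)$ and $\delta_N=o_P(1)$. The map $(\zeta_A,\zeta_b)\mapsto z$ is Lipschitz uniformly in $Q$, so $\dpr(\cL(z),\cL(z^*\mid\W))=o_P(1)$. A sequence that is $o_P(1)$ is also $o_P(\tau_N)$ if $\tau_N$ is constant or vanishes slowly enough. Thus Assumptions \ref{ass:tune} and \ref{ass:boot}(a) hold, and part (i) applies. At a fixed system with $\chi(Q)<\infty$, part (ii) applies because $t_N\to0$. Its conclusion does not involve $\tau_N$.

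At such a system, \eqref{eq:A6} shows that $\cL(\sqrt N\hat T_N)$ converges, and that $\hat H_N$ converges in probability, to the law of $f_0(G)$. Here $G$ is the Gaussian limit of $z$. By polar coordinates and homogeneity, $f_0(G)$ is the product of a chi-distributed variable and an independent nonnegative variable. The variance condition gives $P(f_0(G)>0)\ge1/2$. The limiting distribution function is therefore continuous and strictly increasing on $(0,\infty)$, and its $(1-\alpha)$-quantile lies in that interval. So $\hat c_N(1-\alpha)+\tau_N$ converges in probability to this quantile, and the last claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:high}]
Write $\ell=\ell_N$, and let $C$ depend only on $B$. The sample $\tilde W_1,\dots,\tilde W_N$ has at most $e^\ell$ entries that are not identically zero.

In the bounded case, put $B_N=B$. In the other case, put $B_N=6B\ell$, replace by zero each entry that exceeds $3B\ell$ in absolute value, and recenter. Some entry is truncated with probability at most $2e^{-2\ell}$. By the Cauchy--Schwarz inequality, truncation changes each mean and variance by at most $Ce^{-3\ell/2}\le CN^{-3/2}$. When no entry is truncated, recentering changes the roots by at most $C/N=o(\tau_N)$. It leaves the bootstrap roots unchanged, because $\sum_nw_n=0$. In both cases, \eqref{eq:high} gives Assumption \ref{ass:boot}(b), with $X_n$ the last column of the resulting array, its rows multiplied by $\omega_i$.

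The entries are now bounded by $B_N$ and have fourth moments at most $C$. Also $B_N^4\ell=o(N)$. By Bernstein's inequality and a union bound, all their sample means and sample variances are within $O_P(\sqrt{\ell/N})$ of the population values, simultaneously. Hence $\delta_N=O_P(\sqrt{\ell/N})$, and the three sample roots are $O_P(\sqrt\ell)$. Conditionally on the data, the Gaussian tail bound or Bernstein's inequality gives the same order for the three bootstrap roots. Therefore
\[
M_N=O_P(\sqrt\ell),\qquad\delta_N(1+M_N)=O_P(\ell/\sqrt N)=o_P(\tau_N).
\]
This verifies Assumption \ref{ass:tune}, and both claims follow from Theorem \ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
Let $M$ be the largest of the four norms, and let $\hat\eta$ attain the minimum in \eqref{eq:T}. Then
\begin{equation}\label{eq:A7}
b-A\hat\eta\le\big((1+\delta_N)\hat T_N+(1+\|\hat\eta_J\|_1)M/\sqrt N\big)\omega .
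\end{equation}
In case (i), every point of $\hat C$ satisfies the known rows. So \eqref{eq:A7} gives
\[
(1+\delta_N)\sqrt N\hat T_N\ge\sqrt N\,T(Q_N)-(1+R)M,
\]
while $v^*\le2(1+R)M$ when $\delta_N\le1/2$. By Markov's inequality, $\hat c_N(1-\alpha)\le O_P(m_N)$, and the claim follows.

In case (ii), with probability tending to one, $\delta_N\le1/2$ and $M\le\kappa_N/2$. On that event, $\hat T_N\le t_N$ and \eqref{eq:A7} would contradict the hypothesis. Hence $\sqrt N\hat T_N>\kappa_N$.
\end{proof}

\subsection{Failure at rank proportional to the sample size}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
\underline{Step 1: the system.}
Let $H$ be an $m\times m$ matrix with entries $\pm1$ and $H^\top H=mI$. The observations are $X_n=\sigma_nHe_{I_n}$, where the $\sigma_n$ are uniform signs, the $I_n$ are uniform on $[m]$, and all are independent. Each coordinate of $X_n$ is a uniform sign.

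Let $\vartheta\in[0,1]$ be chosen below. The unknowns are $(x,\xi,a)\in\R^m\times\R^m\times\R$. The known rows are $\xi\ge0$, $a\ge0$ and $|x_j|\le a+\xi_j$. The $2m$ estimated rows are
\[
\pm(EX_1-Hx)+m^{-1/2}\Big(\vartheta ma+\sum_j\xi_j\Big)\one\le0 .
\]
Since $EX_1=0$, we have $b=0$. So zero is a solution, and $\Delta_0=\cD$.

For a law $\nu$ on $[0,\infty)$ with finite mean, put
\[
\Psi(\nu)=\inf_{a\ge0}\Big\{\vartheta a+\int(u-a)_+\,d\nu(u)\Big\}.
\]
This functional is $1$-Lipschitz for the Wasserstein distance $W_1$. For $y\in\R^m$, let $\nu_y$ be the empirical law of $|y_1|,\dots,|y_m|$. LP duality gives
\begin{equation}\label{eq:A8}
f_0(Hy,-Hy,0)=\min_x\big\{\|H(y-x)\|_\infty+\sqrt m\,\Psi(\nu_x)\big\}=\sqrt m\,\Psi(\nu_y).
\end{equation}
The minimum is attained at $x=y$ because
\[
\|H(y-x)\|_\infty\ge\|y-x\|_2\ge\|y-x\|_1/\sqrt m\ge\sqrt m\,W_1(\nu_x,\nu_y).
\]
Put $Y_j=\sum_n\sigma_n1\{I_n=j\}$ and $Y_j^*=\sum_nw_n\sigma_n1\{I_n=j\}$. The roots of the sample mean of the $X_n$ are $HY/\sqrt N$ and $HY^*/\sqrt N$. Whether the row weights are known or estimated, $\delta_N=o_P(1)$ by Hoeffding's inequality. Since $A$ is known and $J=\emptyset$, \eqref{eq:A8} and homogeneity give, when $\delta_N<1$,
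\begin{equation}\label{eq:A9}
\sqrt N\hat T_N\ge\frac{\Psi(\nu_Y)}{(1+\delta_N)\sqrt L},\qquad
v^*\le\frac{\Psi(\nu_{Y^*})}{(1-\delta_N)\sqrt L}.
\end{equation}

\medskip\noindent\underline{Step 2: the limits.}
Let $\Pi$ be Poisson with mean $L$. Let the $w_n'$ be i.i.d., standard normal in the case of Gaussian weights and centered Poisson$(1)$ in the case of Efron's weights. With all variables independent, let $\nu$ and $\nu^*$ be the laws of
\[
\Big|\sum_{n\le\Pi}\sigma_n\Big|\qquad\text{and}\qquad\Big|\sum_{n\le\Pi}\sigma_nw_n'\Big| .
\]
The numbers of $n$ with $I_n=1$ and with $I_n=2$ converge in law to independent copies of $\Pi$. The weights are exchangeable, and any fixed number of them converge in law to i.i.d.\ copies of $w_1'$. Thus the law of $(|Y_1|,|Y_2|)$ converges to $\nu\otimes\nu$, and the unconditional law of $(|Y_1^*|,|Y_2^*|)$ converges to $\nu^*\otimes\nu^*$.

By exchangeability in $j$, $\nu_Y((u,\infty))\to\nu((u,\infty))$ in mean square at each continuity point $u$. Since $EY_1^2\le L$, Chebyshev's inequality and dominated convergence give
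\[
EW_1(\nu_Y,\nu)=\int_0^\infty E\big|\nu_Y((u,\infty))-\nu((u,\infty))\big|\,du\to0 .
\]
The same argument applies to $Y^*$. Hence $\Psi(\nu_Y)\to\Psi(\nu)$ and $\Psi(\nu_{Y^*})\to\Psi(\nu^*)$ in probability.

\medskip\noindent\underline{Step 3: the choice of $\vartheta$.}
The laws $\nu$ and $\nu^*$ do not depend on $\vartheta$. Both have second moment $L$. Their fourth moments are $3L^2+L$ and $3L^2+LE(w_1')^4$, and $E(w_1')^4\in\{3,4\}$. So $\nu\ne\nu^*$.

The convex functions $\phi(a)=\int(u-a)_+\,d\nu$ and $\phi^*(a)=\int(u-a)_+\,d\nu^*$ are therefore distinct on $[0,\infty)$. They are continuous and have the same integral $L/2$ over that half-line. So $\phi(a_0)>\phi^*(a_0)$ for some $a_0\ge0$. Take $\vartheta=\nu((a_0,\infty))$, which is minus the right derivative of $\phi$ at $a_0$. Then
\[
\Psi(\nu)=\vartheta a_0+\phi(a_0)>\vartheta a_0+\phi^*(a_0)\ge\Psi(\nu^*).
\]
Put $\tau_0=(\Psi(\nu)-\Psi(\nu^*))/(3\sqrt L)$. By \eqref{eq:A9}, Step 2 and Markov's inequality, with probability tending to one,
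\[
\hat c_N(1-\alpha)\le\Psi(\nu^*)/\sqrt L+\tau_0\qquad\text{and}\qquad\sqrt N\hat T_N>\Psi(\nu)/\sqrt L-\tau_0 .
\]
The proposition follows.
\end{proof}

\section{Supporting propositions and lemmas}

The following proposition is the source of the linear dependence on the rank. Let $\mathcal S_s$ be the set of $v\in\R^q_+$ with $\|v\|_1\le1$ and at most $s$ nonzero coordinates.

\begin{proposition}\label{prop:clt}
Let $X_1,\dots,X_N$, $N\ge2$, be i.i.d.\ centered vectors in $[-1,1]^q$ with covariance matrix $\Sigma$, and let $w$ be standard weights. Put
\[
S=N^{-1/2}\sum_nX_n,\qquad S^*=N^{-1/2}\sum_nw_nX_n,\qquad G\sim\mathcal N(0,\Sigma).
\]
For an integer $s\ge1$ and a nonempty set $V\subseteq\mathcal S_s$, let $f(y)=\sup_{v\in V}v^\top y$. Put
\[
\ell=\log((q+1)N),\qquad\rho=(s\ell^4/N)^{1/6}.
\]
There is an absolute constant $C$ such that, for every $\theta\in(0,1]$,
\begin{equation}\label{eq:B1}
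\dpr\big(\cL(f(S)/\theta),\cL(f(G)/\theta)\big)\le C(\rho/\theta)^{3/4},
\end{equation}
and, with probability at least $1-1/N$,
\begin{equation}\label{eq:B2}
\dpr\big(\cL(f(S^*)/\theta\mid X_1,\dots,X_N),\cL(f(G)/\theta)\big)\le C(\rho/\theta)^{3/4}.
\end{equation}
\end{proposition}

\begin{proof}
The letter $C$ denotes absolute constants. We use standard properties of the $\psi_1$ and $\psi_2$ norms \citep[Chapter 2]{Vershynin}. Put $\varepsilon=\theta(\rho/\theta)^{3/4}$, so that
\[
\varepsilon/\theta=(\rho/\varepsilon)^3=(\rho/\theta)^{3/4}.
\]
Since $\dpr\le1$, we may assume that this number is smaller than a suitable absolute constant. In particular, $\varepsilon\le1$ and $s\ell^4\le N$.

\medskip\noindent\underline{Step 1: a tree.}
Let $K\ge1$ be the smallest integer with $4^K\ge s$. Then $2^K\le2\sqrt s$. To each $v\in V$ we attach nonrandom vectors $v^{(0)}=0,v^{(1)},\dots,v^{(K)}$ with
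\begin{equation}\label{eq:B3}
\|(v^{(k)}-v)^\top X_1\|_{\psi_2}\le2\cdot2^{-k}.
\end{equation}
For $k=0$ this holds because $|v^\top X_1|\le1$.

For $1\le k<K$ we use Maurey's argument. Let $\tilde v$ be the average of $4^k$ i.i.d.\ random elements of $\{0,e_1,\dots,e_q\}$ with mean $v$. For fixed $x\in[-1,1]^q$, Hoeffding's lemma shows that $(\tilde v-v)^\top x$ is sub-Gaussian with variance proxy $4^{-k}$. Hence
\[
E\exp\big\{4^{k}((\tilde v-v)^\top x)^2/4\big\}\le\sqrt2 .
\]
Integrate over the law of $X_1$. By Fubini's theorem, some value $v^{(k)}$ of $\tilde v$ satisfies \eqref{eq:B3}.

For $k=K$, round each coordinate of $v$ down to a multiple of $1/(2sN)$. Then $\|v^{(K)}-v\|_1\le1/(2N)\le2^{-K}$, which implies \eqref{eq:B3}.

As $v$ varies, $v^{(k)}$ takes at most $(q+1)^{4^k}$ values for $k<K$, and at most $(q(2sN+1))^s$ values for $k=K$. Both numbers are at most $\exp(3\cdot4^k\ell)$.

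The nodes of depth $k$ are the distinct sequences $(v^{(0)},\dots,v^{(k)})$, $v\in V$. The children of a node are the nodes that extend it by one term. A node of depth $k-1$ has at most $\exp(3\cdot4^k\ell)$ children, and there are at most $\exp(4\cdot4^k\ell)$ nodes of depth $k$. A node $c$ of depth $k\ge1$ carries the vector $u_c=v^{(k)}-v^{(k-1)}$. By \eqref{eq:B3}, and because $u_c^\top G$ is Gaussian with the variance of $u_c^\top X_1$, there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:B4}
\|u_c^\top X_1\|_{\psi_2}\le6\cdot2^{-k},\qquad
\|u_c^\top Z\|_{\psi_1}\le C_02^{-k}\quad\text{for }Z\in\{X_1,G\}.
\end{equation}

\medskip\noindent\underline{Step 2: a nested smooth maximum.}
Put
\[
\beta_k=15\,(\ell/\varepsilon)\,4^k\,2^{(K-k)/3},\qquad1\le k\le K .
\]
Set $F_a=0$ for nodes $a$ of depth $K$. For a node $a$ of depth $k-1$, set
\[
F_a(y)=\frac1{\beta_k}\log\sum_{c\text{ child of }a}\exp\big\{\beta_k(u_c^\top y+F_c(y))\big\}.
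\]
Let $F$ be the function at the root. Since $\sum_{j\ge0}2^{-j/3}<5$,
\[
0\le F(y)-\max_{v\in V}(v^{(K)})^\top y\le\sum_k\frac{3\cdot4^k\ell}{\beta_k}\le\varepsilon,
\]
and so
\begin{equation}\label{eq:B5}
|F(y)-f(y)|\le\varepsilon+\|y\|_\infty/(2N).
\end{equation}

Fix $y,x\in\R^q$, and let primes denote derivatives in $t$ along the line $y+tx$. Write $g_c(t)=u_c^\top(y+tx)+F_c(y+tx)$. For $a$ of depth $k-1$, the numbers
\[
\pi_t(c\mid a)=\exp\{\beta_k(g_c(t)-F_a(y+tx))\}
\]
form a probability distribution on the children of $a$. If $\langle\cdot\rangle$ denotes the average under this distribution, differentiation gives
\begin{align*}
F_a'&=\langle g'\rangle,\qquad F_a''=\langle g''\rangle+\beta_k\langle(g'-F_a')^2\rangle,\\
F_a'''&=\langle g'''\rangle+3\beta_k\langle(g'-F_a')g''\rangle+\beta_k^2\langle(g'-F_a')^3\rangle .
\end{align*}
Let $\pi_t$ also denote the law of the path $(a_0,\dots,a_K)$ generated from the root by these transitions, and expectation under that law. Define
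\[
\xi_k=\sum_{l\ge k}u_{a_l},\qquad
d_k=\pi_t(\xi_k\mid a_k)-\pi_t(\xi_k\mid a_{k-1}),\qquad D_k=d_k^\top x .
\]
The first recursion gives $g_{a_k}'-F_{a_{k-1}}'=D_k$. Iterating the three recursions, we obtain
\begin{equation}\label{eq:B6}
\begin{gathered}
F'=\pi_t(\xi_1)^\top x,\qquad F''=\sum_k\beta_k\pi_t(D_k^2),\\
F'''=\sum_k\beta_k^2\pi_t(D_k^3)+3\sum_{k<l}\beta_k\beta_l\pi_t(D_kD_l^2).
\end{gathered}
\end{equation}
In particular, the first three derivatives of $F$ are bounded on $\R^q$.

\medskip\noindent\underline{Step 3: one observation changes the path law little.}
Keep $y$ fixed, take $x=Z\in\{X_1,G\}$, and let $0\le t\le N^{-1/2}$. The law $\pi_t$ depends on $Z$, but $\pi_0$ does not. Put $s_k=2C_02^{-k}/\sqrt N$. By our smallness assumption,
\begin{equation}\label{eq:B7}
\sum_k\beta_ks_k\le C\frac{\ell\,2^K}{\varepsilon\sqrt N}\le C(\rho/\varepsilon)^3\le\frac14 .
\end{equation}
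Let $R_a=F_a(y+tZ)-F_a(y)$ and $Y_c=tu_c^\top Z+R_c$. For $a$ of depth $k-1$ and its children $c$,
\[
R_a=\frac1{\beta_k}\log\sum_c\pi_0(c\mid a)e^{\beta_kY_c},\qquad
\frac{\pi_t(c\mid a)}{\pi_0(c\mid a)}=e^{\beta_k(Y_c-R_a)} .
\]
We show by downward induction on $k$ that $\|Y_c\|_{\psi_1}\le s_k$ and $\|R_a\|_{\psi_1}\le s_k$. We have $\|R_c\|_{\psi_1}\le s_k/2$, by the induction hypothesis if $k<K$ and because $R_c=0$ if $k=K$. The bound for $Y_c$ follows from \eqref{eq:B4}. Since $\beta_k\le1/s_k$, Jensen's inequality gives
\[
|R_a|\le\frac1{\beta_k}\log\sum_c\pi_0(c\mid a)e^{\beta_k|Y_c|}\le s_k\log\sum_c\pi_0(c\mid a)e^{|Y_c|/s_k}.
\]
Thus $Ee^{|R_a|/s_k}\le2$, which completes the induction.

For each fixed path, the log-likelihood ratio of $\pi_t$ to $\pi_0$ is $\Lambda=\sum_k\beta_k(Y_{a_k}-R_{a_{k-1}})$. By \eqref{eq:B7}, $\|\Lambda\|_{\psi_1}\le1/2$, so $Ee^{2\Lambda}\le2$. For each fixed path we also have $\|\xi_k^\top Z\|_{\psi_1}\le2C_02^{-k}$. The Cauchy--Schwarz inequality now gives
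\[
E\,\pi_t(|\xi_k^\top Z|^3)=\pi_0\big(E[e^\Lambda|\xi_k^\top Z|^3]\big)\le C8^{-k}.
\]
By Jensen's inequality for conditional expectations,
\begin{equation}\label{eq:B8}
E|F'|^3\le C,\qquad E\,\pi_t(|D_k|^3)\le C8^{-k}.
\end{equation}

\medskip\noindent\underline{Step 4: proof of \eqref{eq:B1}.}
From \eqref{eq:B6}, \eqref{eq:B8} and H\"older's inequality,
\begin{align*}
E|F'F''|&\le C\sum_l\beta_l4^{-l}\le C(\ell/\varepsilon)2^{K/3},\\
E|F'''|&\le C\sum_{k\le l}\beta_k2^{-k}\,\beta_l4^{-l}
\le C(\ell/\varepsilon)^2\sum_k2^k2^{2(K-k)/3}\le C(\ell/\varepsilon)^22^K .
\end{align*}
Let $\mathcal B\subseteq\R$ be a Borel set, and let $\mathcal B^u$ be its closed $u$-neighborhood. Mollifying an indicator gives a function $h$ with $1_{\mathcal B^{2\varepsilon}}\le h\le1_{\mathcal B^{3\varepsilon}}$ and $|h^{(j)}|\le C\varepsilon^{-j}$ for $j\le3$. Put $\varphi=h\circ F$. Since
\[
\varphi'''=h'''(F)(F')^3+3h''(F)F'F''+h'(F)F''',
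\]
we have, for every $y$ and every $t\in[0,N^{-1/2}]$,
\[
E\Big|\frac{d^3}{dt^3}\varphi(y+tZ)\Big|\le C\ell^2\sqrt s/\varepsilon^3 .
\]
Replace $X_1,\dots,X_N$ one at a time by independent copies of $G$. At each replacement, condition on the normalized sum $y$ of the other terms, and use Taylor's formula on $[0,N^{-1/2}]$ with integral remainder. The terms of order at most two have the same expectation for $Z=X_1$ and $Z=G$. Hence
\begin{equation}\label{eq:B9}
|E\varphi(S)-E\varphi(G)|\le CN\cdot N^{-3/2}\ell^2\sqrt s/\varepsilon^3=C(\rho/\varepsilon)^3 .
\end{equation}
The coordinates of $S$ and $G$ are sub-Gaussian with variance proxy one, so $E\|S\|_\infty$ and $E\|G\|_\infty$ are at most $\sqrt{2\ell}$. By \eqref{eq:B5} and Markov's inequality, $|F-f|\le2\varepsilon$ at each of these vectors, except with probability at most $(\rho/\varepsilon)^3$. Therefore
\[
P(f(S)\in\mathcal B)\le P(f(G)\in\mathcal B^{5\varepsilon})+C(\rho/\varepsilon)^3
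\]
for every Borel set $\mathcal B$. By the choice of $\varepsilon$, this is \eqref{eq:B1}.

\medskip\noindent\underline{Step 5: proof of \eqref{eq:B2}.}
Let $\hat\Sigma=N^{-1}\sum_nX_nX_n^\top-\bar X\bar X^\top$. By Bernstein's inequality, an average of $N$ i.i.d.\ variables with $\psi_1$ norm at most $\sigma$ is within $C\sigma(\sqrt{u/N}+u/N)$ of its mean, except with probability at most $2e^{-u}$.

For nodes $c,c'$ of depths $k,l\ge1$, the product $(u_c^\top X_1)(u_{c'}^\top X_1)$ has $\psi_1$ norm at most $36\cdot2^{-k-l}$. Apply the inequality to it with $u=10\cdot4^{\max(k,l)}\ell$, and to $u_c^\top X_1$ with $u=10\cdot4^k\ell$. In both cases $u\le40N$. By a union bound, with probability at least $1-1/N$, all $c,c'$ satisfy $|u_c^\top\bar X|\le C\sqrt{\ell/N}$ and
\[
|u_c^\top(\hat\Sigma-\Sigma)u_{c'}|\le C2^{-\min(k,l)}\sqrt{\ell/N}+C\ell/N\le C2^{-\min(k,l)}\sqrt{\ell/N}.
\]
The last step uses $2^K\sqrt{\ell/N}\le2$. Condition on data in this event. For any two paths, with tail sums $\xi_k$ and $\xi_k'$, summation gives
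\begin{equation}\label{eq:B10}
|\xi_k^\top(\hat\Sigma-\Sigma)\xi_k'|\le C(K-k+1)2^{-k}\sqrt{\ell/N}.
\end{equation}
By \eqref{eq:B6}, $\nabla F(y)=\pi_0(\xi_1)$ and $\nabla^2F(y)=\sum_k\beta_k\pi_0(d_kd_k^\top)$. Each $d_k$ is a difference of two convex combinations of tail sums $\xi_k$. So \eqref{eq:B10} gives, for every $y$,
\begin{align*}
\big|\operatorname{tr}\big((\hat\Sigma-\Sigma)\nabla^2\varphi(y)\big)\big|
&\le C\sqrt{\frac\ell N}\Big(\frac K{\varepsilon^2}+\frac1\varepsilon\sum_k\beta_k(K-k+1)2^{-k}\Big)\\
&\le C\frac{\ell^{3/2}2^K}{\varepsilon^2\sqrt N}\le C(\rho/\varepsilon)^3 .
\end{align*}
Let $\hat G\sim\mathcal N(0,\hat\Sigma)$ be independent of $G$. Gaussian integration by parts gives
\[
E\varphi(\hat G)-E\varphi(G)=\frac12\int_0^1E\operatorname{tr}\Big((\hat\Sigma-\Sigma)\nabla^2\varphi\big(\sqrt t\,\hat G+\sqrt{1-t}\,G\big)\Big)dt .
\]
Thus \eqref{eq:B9} holds with $\hat G$ in place of $S$. The diagonal entries of $\hat\Sigma$ are at most one, so the end of Step 4 gives \eqref{eq:B2} with $\hat G$ in place of $S^*$.

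For Gaussian weights, the conditional law of $S^*$ is that of $\hat G$, and the proof is complete. For Efron's weights, $S^*/2$ is conditionally a normalized sum of $N$ i.i.d.\ centered vectors in $[-1,1]^q$ with covariance $\hat\Sigma/4$. Apply \eqref{eq:B1} to these vectors, with $\theta/2$ in place of $\theta$, and use the triangle inequality.
\end{proof}

The next lemma shows that the functions in \eqref{eq:Deltat} have the form required by Proposition \ref{prop:clt}, however many known rows there are.

\begin{lemma}\label{lem:sparse}
If $\operatorname{rank}A_U\le r$, then for each $t\ge0$ there is a nonempty set $V\subseteq\mathcal S_{r+2}\subseteq\R^U$ such that, for all $y$ vanishing outside $U$,
\[
f_t(y)=\sup_{v\in V}\sum_{i\in U}v_iy_i/\omega_i .
\]
\end{lemma}

\begin{proof}
Given $\lambda\in\Delta(t)$, consider the nonempty polytope
\[
\{\nu\in\R^U_+:\ A_U^\top\nu=A_U^\top\lambda_U,\ b_U^\top\nu=b_U^\top\lambda_U,\ \omega_U^\top\nu=\omega_U^\top\lambda_U\}.
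\]
Replacing $\lambda_U$ by any of its points keeps $\lambda$ in $\Delta(t)$. The function $\nu\mapsto\nu^\top y_U$ attains its maximum at a vertex. The equations have rank at most $r+2$, so a vertex has at most $r+2$ nonzero coordinates. We may therefore take for $V$ the set of vectors $(\omega_i\lambda_i)_{i\in U}$, $\lambda\in\Delta(t)$, that have at most $r+2$ nonzero coordinates.
\end{proof}

The last lemma bounds the cost of enlarging $\Delta_0$.

\begin{lemma}\label{lem:relax}
If $Q\in\cQ_0$ and $\chi(Q)<\infty$, then $f_t(y)\le f_0(y)+2t\chi(Q)|y|_\omega$ for all $t\ge0$ and all $y$ vanishing outside $U$.
\end{lemma}

\begin{proof}
Put $m=|y|_\omega$, and take any $a>m/g(Q)$. The function $\lambda\mapsto\lambda^\top(y+ab)$ is at most $m$ on $\cD$, and $\cD$ contains no line. So its maximum is attained at a vertex. At a vertex outside $\Delta_0$, its value is at most $m-ag(Q)<0$, whereas its value at $\lambda=0$ is zero. The maximum therefore equals $f_0(y)$.

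By LP duality, there is an $h\in\R^d$ with $y+ab-Ah\le f_0(y)\omega$. Then $b-A(h/a)\le(2m/a)\omega$. Definition \ref{def:chi} gives
\[
\|h_J\|_1\le a\|(\eta_Q)_J\|_1+2\mu(Q)m .
\]
For $\lambda\in\Delta(t)$, it follows that
\[
\lambda^\top y\le f_0(y)-ab^\top\lambda+\lambda^\top Ah
\le f_0(y)+t\big(a(1+\|(\eta_Q)_J\|_1)+2\mu(Q)m\big).
\]
Let $a\downarrow m/g(Q)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Andrews and Shi(2013)]{AS}
Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.

\bibitem[Bai et al.(2026)]{Bai}
Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M. and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

\bibitem[Belloni et al.(2018)]{BBC}
Belloni, A., Bugni, F. and Chernozhukov, V. (2018). Subvector inference in partially identified models with many moment inequalities. arXiv:1806.11466.

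\bibitem[Berger and Boos(1994)]{BB}
Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{Journal of the American Statistical Association} 89, 1012--1016.

\bibitem[Budanova and Mbakop(2026)]{BM}
Budanova, S. and Mbakop, E. (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

\bibitem[Cesa-Bianchi and Lugosi(1999)]{CBL}
Cesa-Bianchi, N. and Lugosi, G. (1999). On prediction of individual sequences. \emph{Annals of Statistics} 27, 1865--1895.

\bibitem[Chatterjee(2005)]{Chatterjee}
Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

\bibitem[Chernozhukov et al.(2016)]{CCK}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. \emph{Stochastic Processes and their Applications} 126, 3632--3651.

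\bibitem[Chernozhukov et al.(2026)]{CCKK}
Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Chernozhukov and Koike(2026)]{CK}
Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

\bibitem[Cox et al.(2025)]{CSS}
Cox, G., Shi, X. and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. Working paper.

\bibitem[Fang et al.(2023)]{FSST}
Fang, Z., Santos, A., Shaikh, A. M. and Torgovitsky, A. (2023). Inference for large-scale linear systems with known coefficients. \emph{Econometrica} 91, 299--327.

\bibitem[Goff and Mbakop(2025)]{GM}
Goff, L. and Mbakop, E. D. (2025). Testing the solvability of systems of linear inequalities. arXiv:2506.06776.

\bibitem[Hoffman(1952)]{Hoffman}
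Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards} 49, 263--265.

\bibitem[Loh(2024)]{Loh}
Loh, I. (2024). Inference under partial identification with minimax test statistics. arXiv:2401.13057.

\bibitem[Lopes and Masini(2026)]{LM}
Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

\bibitem[Pisier(1981)]{Pisier}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Expos\'e V. \'Ecole Polytechnique.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}

\end{document}
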